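\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\minimize}{minimize}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Sharp active-set complexity of proximal gradient\\[4pt]
\large How many iterations can miss the active-set?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal gradient method finds the active-set of a nondegenerate solution in finitely many iterations. For the step-size $1/L$, Nutini, Schmidt and Hare bounded this number by $\kappa\log(2LR/\delta)$, where $\kappa=L/\mu$ is the condition number, $R$ is the initial distance to the solution and $\delta$ is the nondegeneracy margin. We determine exactly, for all values of the parameters, the largest number $M$ of iterations that can miss the active-set. It is attained by a quadratic in two variables. We then show that the last miss occurs by iteration $\frac{10}{9}M+2$, and that under strong convexity its worst-case index is exactly $M$ for all $LR/\delta$ outside a set of finite measure. In particular, $1+\kappa\log(1+\sqrt{\mu L}\,R/(2\delta))$ iterations suffice, and the complexity stays bounded as $\mu\to0$. We also give nearly matching upper and lower bounds for every step-size below $2/(L+\mu)$.
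\end{abstract}

\section{Motivation}\label{sec:motivation}

This note concerns the problem
\begin{equation}\label{eq:problem}
\minimize_{x\in\R^n}\quad F(x)=f(x)+g(x),\qquad g(x)=\sum_{i=1}^n g_i(x_i).
\end{equation}
Here $f$ has an $L$-Lipschitz gradient and is $\mu$-strongly convex, with $\mu=0$ allowed, and the $g_i$ are proper, convex and lower semi-continuous. The two examples to keep in mind are $\ell_1$-regularization, $g_i(x_i)=\lambda|x_i|$, and non-negativity constraints. The proximal gradient (PG) method with step-size $\alpha$ computes
\[
x^{k+1}=\argmin_y\ \tfrac12\norm{y-(x^k-\alpha\nabla f(x^k))}^2+\alpha g(y).
\]
In both examples, the variables that vanish at a nondegenerate solution $x^*$ are eventually set to zero and left there. We call an iteration a \emph{miss} if one of these variables is non-zero. After the last miss the method works in a smaller space, and one may switch to a solver that exploits this.

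Finite identification goes back to Bertsekas~\cite{bertsekas} and is known in much greater generality~\cite{burke,wright,harelewis}. There are two kinds of quantitative results for PG. To describe them, let $R$ bound $\norm{x^0-x^*}$, let $\delta$ be the nondegeneracy margin, put $\kappa=L/\mu$, and take $\alpha=1/L$. Results of the first kind count the misses. An argument of Hale, Yin and Zhang~\cite{hale}, which appears in more general forms in~\cite[Proposition~3.6]{liang} and~\cite{garrigos}, shows that there are at most $L^2R^2/\delta^2$ of them. A count does not say when the misses stop. Results of the second kind do: Nutini, Schmidt and Hare~\cite{nsh} named this quantity the \emph{active-set complexity} and, for $\mu>0$, bounded it by
\begin{equation}\label{eq:old}
\kappa\log(2LR/\delta).
\end{equation}
Later work gives identification bounds for accelerated, splitting and stochastic methods~\cite{sun}, Frank--Wolfe methods~\cite{bomze}, screening rules~\cite{ndiaye} and primal-dual methods~\cite{diaz,saoud}. For PG itself, we know of no bound that improves on the order of~\eqref{eq:old}, and of no matching lower bound.

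In this work we find the worst-case number $M$ of misses exactly (Theorem~\ref{thm:count}). For $3\le\kappa<\infty$ and $LR/\delta\ge4$ it is
\begin{equation}\label{eq:closed}
M=\left\lceil\frac{1}{-\log(1-1/\kappa)}\,
\log\frac{1+\sqrt{1+\mu(L-\mu)R^2/\delta^2}}{2}\right\rceil,
\end{equation}
and for $\mu=0$ and $LR>\delta$ it is $\lceil L^2R^2/(4\delta^2)\rceil$. The worst-case active-set complexity $K$ is very close to $M$ (Theorem~\ref{thm:last}). We always have $M\le K\le\frac{10}{9}M+2$. If $\mu>0$, then $K\le M+1$ for all small $\delta$, and $K=M$ for all $LR/\delta$ outside a set of finite measure. Thus the factor $2L$ in~\eqref{eq:old} can essentially be replaced by $\sqrt{\mu L}/2$, and for $\kappa\ge3$ no better factor is possible. Moreover, $K$ stays bounded as $\mu\to0$, whereas~\eqref{eq:old} diverges. Section~\ref{sec:general} gives a corresponding improvement of the general step-size bound of~\cite{nsh}.

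\section{Notation and assumptions}

We take $0\le\mu<L$, so that $\kappa\in(1,\infty]$, and write $a_+=\max\{a,0\}$. For differentiable $h$, let
\[
D_h(y,x)=h(y)-h(x)-\ip{\nabla h(x)}{y-x}.
\]
Our assumptions on $f$ say that $\frac\mu2\norm{y-x}^2\le D_f(y,x)\le\frac L2\norm{y-x}^2$ for all $x,y$. We use the following standard fact~\cite[Theorem~2.1.5]{nesterov}. If $0\le D_h(y,x)\le\frac\ell2\norm{y-x}^2$ for all $x,y$, then $\nabla h$ is $\ell$-Lipschitz and
\begin{equation}\label{eq:coco}
\min\bigl\{2D_h(y,x),\ \ip{\nabla h(y)-\nabla h(x)}{y-x}\bigr\}\ \ge\ \tfrac1\ell\norm{\nabla h(y)-\nabla h(x)}^2 .
\end{equation}
We also use the elementary inequality
\begin{equation}\label{eq:parallel}
a\norm{x}^2+c\norm{y}^2\ge\frac{ac}{a+c}\norm{x+y}^2\qquad(a>0,\ c\ge0).
\end{equation}

Fix a solution $x^*$ of~\eqref{eq:problem}. The active-set and the margin are those of~\cite{nsh}.

\begin{definition}
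The \emph{active-set} $\Z$ consists of the indices $i$ for which $\partial g_i(x_i^*)$ has more than one point. Iteration $k\ge1$ is a \emph{miss} if $x_i^k\ne x_i^*$ for some $i\in\Z$.
\end{definition}

\begin{assumption}\label{ass}
The numbers $R,\delta>0$ satisfy $\norm{x^0-x^*}\le R$ and
\[
[-\nabla_if(x^*)-\delta,\ -\nabla_if(x^*)+\delta]\subseteq\partial g_i(x_i^*)\qquad\text{for all }i\in\Z .
\]
\end{assumption}

The largest admissible $\delta$ is $\min_{i\in\Z}\nabla_if(x^*)$ for non-negativity constraints, and $\lambda-\max_{i\in\Z}|\nabla_if(x^*)|$ for $\ell_1$-regularization. We put
\[
\rho=LR/\delta .
\]

\begin{definition}
Consider all runs of PG with step-size $\alpha$, in all dimensions, on problems~\eqref{eq:problem} that satisfy Assumption~\ref{ass} with the given $\mu,L,R,\delta$. Let $M_\alpha$ be the supremum of the number of misses in a run. Let $K_\alpha$ be the supremum of the indices at which a miss occurs, or $0$ if there is none. We write $M=M_{1/L}$ and $K=K_{1/L}$.
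\end{definition}

Thus $K_\alpha$ is the smallest $\bar k$ for which $x_i^k=x_i^*$ is guaranteed for all $k>\bar k$ and $i\in\Z$. Clearly $M_\alpha\le K_\alpha$.

To simplify the proofs of the upper bounds, we replace $f$ and $g_i$ by
\[
\alpha D_f(x^*+x,x^*)\qquad\text{and}\qquad
\alpha\bigl(g_i(x_i^*+x_i)-g_i(x_i^*)+\nabla_if(x^*)x_i\bigr).
\]
This translates the iterates, makes the step-size $1$, and multiplies $\mu,L,\delta$ by $\alpha$. It does not change $\kappa$, $\rho$ or the misses. The resulting \emph{normalized} problem has
\begin{equation}\label{eq:normal}
x^*=0,\quad f(0)=g_i(0)=0,\quad\nabla f(0)=0,\quad g_i\ge0,\quad g_i(x_i)\ge\delta|x_i|\ \text{ for }i\in\Z .
\end{equation}
Rescaling the variables as well shows that $M_\alpha$ and $K_\alpha$ depend only on $\kappa$, $\rho$ and $\alpha L$. For a normalized problem we set $\psi=\frac12\norm{\cdot}^2-f$ and
\[
z^k=\nabla\psi(x^k)=x^k-\nabla f(x^k),\qquad s^{k+1}=z^k-x^{k+1}\in\partial g(x^{k+1}),
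\]
\[
d^k=x^k-x^{k+1}=\nabla f(x^k)+s^{k+1},\qquad w^{k+1}=z^{k}-z^{k+1}=\nabla f(x^{k+1})+s^{k+1}.
\]

\section{Finite-time identification}\label{sec:finite}

The proof of~\eqref{eq:old} waits until $x^k$ is within $\delta/(2L)$ of $x^*$. We instead follow the subgradient $s^k$, which can become small much earlier. We begin with three known facts that hold for any step-size. The first underlies the counting arguments of~\cite{hale,liang}.

\begin{lemma}\label{lem:basic}
For a normalized problem the following hold.
\begin{enumerate}
\item[(a)] For $k\ge1$ we have $\ip{s^k}{x^k}\ge g(x^k)\ge0$. If $k$ is a miss, then $\ip{s^k}{x^k}>0$ and $\norm{z^{k-1}}>\norm{s^k}\ge\delta$.
\item[(b)] For $k\ge1$ we have $\norm{w^k}^2\ge\norm{d^k}^2+\norm{s^k-s^{k+1}}^2$.
\item[(c)] For $k\ge0$ and all $y$ we have
\[
2F(y)+2D_\psi(y,x^k)\ge2F(x^{k+1})+2D_\psi(x^{k+1},x^k)+\norm{y-x^{k+1}}^2 .
\]
\end{enumerate}
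\end{lemma}

\begin{proof}
(a) The subgradient inequality gives $s_i^kx_i^k\ge g_i(x_i^k)$ for each $i$. Now use~\eqref{eq:normal} and $z^{k-1}=x^k+s^k$.

(b) We have $w^k=d^k+(s^k-s^{k+1})$, and $\ip{d^k}{s^k-s^{k+1}}\ge0$ because $\partial g$ is monotone.

(c) The function
\begin{equation}\label{eq:model}
F(y)+D_\psi(y,x^k)=g(y)+\tfrac12\norm{y-z^k}^2-\tfrac12\norm{z^k}^2+D_\psi(0,x^k)
\end{equation}
is $1$-strongly convex in $y$ and is minimized at $x^{k+1}$.
\end{proof}

For the rest of this section the step-size is $1/L$ and the problem is normalized, so that $L=1$ and $\rho=R/\delta$. Define
\[
q=1-\frac1\kappa,\qquad r=\frac1q,\qquad T_k=\sum_{j=0}^{k-1}r^j,\qquad c_k=T_k(T_k-1).
\]
Then $T_0=0$, $T_k=T_{k-1}+r^{k-1}=1+rT_{k-1}$, and $r^k=1+(r-1)T_k$. Since $0\le D_\psi(y,x)\le\frac q2\norm{y-x}^2$, inequality~\eqref{eq:coco} applies to $\psi$ with $\ell=q$. We use the potential
\[
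V_0=\norm{z^0}^2,\qquad V_k=r^k\norm{z^k}^2+2T_kF(x^k)+c_k\norm{d^k}^2\quad(k\ge1).
\]
Potentials for PG that combine a distance, a function value and a residual appear in Taylor and Bach~\cite{taylorbach}, and one-step estimates of the kind used below appear in~\cite{thg18,zhang}. The weights in $V_k$ are chosen so that its decrease pays for the subgradients with no loss on the worst-case problem.

\begin{lemma}\label{lem:potential}
For every $k\ge1$,
\[
V_{k-1}-V_k\ge r^{k-1}\norm{s^k}^2+c_k\norm{s^k-s^{k+1}}^2 .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(a), $\norm{z^{k-1}}^2\ge\norm{x^k}^2+2g(x^k)+\norm{s^k}^2$. By~\eqref{eq:coco}, $\norm{x^k}^2-2f(x^k)=2D_\psi(x^k,0)\ge r\norm{z^k}^2$. Hence
\begin{equation}\label{eq:distance}
\norm{z^{k-1}}^2\ge r\norm{z^k}^2+2F(x^k)+\norm{s^k}^2 .
\end{equation}
Since $c_1=0$, this is the claim for $k=1$. For $k\ge2$, apply Lemma~\ref{lem:basic}(c) at index $k-1$ with $y=x^{k-1}$, and then~\eqref{eq:coco}, to get
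\[
2F(x^{k-1})\ge2F(x^k)+\norm{d^{k-1}}^2+r\norm{w^k}^2 .
\]
Also $\norm{d^{k-1}}\ge r\norm{w^k}$, because $\nabla\psi$ is $q$-Lipschitz. Therefore
\[
2T_{k-1}F(x^{k-1})+c_{k-1}\norm{d^{k-1}}^2
\ge2T_{k-1}F(x^k)+\bigl(r^2T_{k-1}^2+rT_{k-1}\bigr)\norm{w^k}^2 .
\]
The last coefficient equals $c_k$. Add $r^{k-1}$ times~\eqref{eq:distance} and apply Lemma~\ref{lem:basic}(b).
\end{proof}

Next we show that a miss requires a large potential. For $m\ge0$ let
\begin{equation}\label{eq:theta}
\theta_m=\min_{t\ge1}\Bigl(r^mt+\frac{T_m}{t}\Bigr),
\qquad\text{so that}\qquad
\theta_m^2=4r^mT_m+(r^m-T_m)_+^2 .
\end{equation}
The sequence $\theta_m$ is increasing and unbounded, and so is
\begin{equation}\label{eq:thetaT}
\theta_m^2-T_m=\min_{t\ge1}\Bigl(r^{2m}t^2+(2r^m-1)T_m+\frac{T_m^2}{t^2}\Bigr).
\end{equation}

\begin{lemma}\label{lem:key}
If iteration $m+1$ is a miss, then
\begin{equation}\label{eq:key}
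q^2R^2>(\theta_m^2-T_m)\norm{s^{m+1}}^2+\sum_{k=1}^m\Bigl(r^{k-1}\norm{s^k}^2+c_k\norm{s^k-s^{k+1}}^2\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Write $\sigma=\norm{s^{m+1}}$ and $\zeta=\norm{z^m}$, so that $\zeta>\sigma>0$ by Lemma~\ref{lem:basic}(a). Since $V_0\le q^2R^2$, by Lemma~\ref{lem:potential} it suffices to prove $V_m>(\theta_m^2-T_m)\sigma^2$. For $m=0$ this says $\zeta>\sigma$, so let $m\ge1$.

Use Lemma~\ref{lem:basic}(c) with $y=x^m$ and evaluate its right side by~\eqref{eq:model}. As $g\ge0$ and $2D_\psi(0,x^m)\ge r\zeta^2$, we obtain
\[
2F(x^m)\ge\sigma^2+(r-1)\zeta^2+\norm{d^m}^2 .
\]
Next, $\ip{x^m}{z^m}\ge r\zeta^2$ by~\eqref{eq:coco}, and $\ip{s^{m+1}}{z^m}>\sigma^2$ by Lemma~\ref{lem:basic}(a). Since $d^m=x^m-z^m+s^{m+1}$,
\[
\zeta\norm{d^m}\ge\ip{d^m}{z^m}>(r-1)\zeta^2+\sigma^2 .
\]
Combining the two estimates and using $(r-1)T_m=r^m-1$,
\begin{align*}
V_m&\ge(2r^m-1)\zeta^2+T_m\sigma^2+T_m^2\norm{d^m}^2\\
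&>(2r^m-1)\zeta^2+T_m\sigma^2+\bigl((r^m-1)\zeta+T_m\sigma^2/\zeta\bigr)^2\\
&=r^{2m}\zeta^2+(2r^m-1)T_m\sigma^2+T_m^2\sigma^4/\zeta^2 .
\end{align*}
Now apply~\eqref{eq:thetaT} with $t=\zeta/\sigma$.
\end{proof}

Since $\theta_m^2-T_m\ge3m$ and $\norm{s^{m+1}}\ge\delta$ at a miss, the lemma shows that $K<1+\rho^2/3$. In particular the misses stop in finite time, with or without strong convexity.

\section{Active-set complexity}\label{sec:complexity}

Our lower bounds come from a family of quadratics in two variables. We describe it for a general step-size, since we need it again in Section~\ref{sec:general}. For $\alpha\mu<1$ and real $N\ge0$, let
\begin{equation}\label{eq:tau}
\tau(N)=\frac{(1-\alpha\mu)^{-N}-1}{\mu}\quad\text{if }\mu>0,\qquad\tau(N)=\alpha N\quad\text{if }\mu=0 .
\end{equation}

\begin{lemma}\label{lem:example}
Let $\alpha\mu<1$, let $N\ge1$ be an integer, and let $0<a\le1$ and $b=\sqrt{1-a^2}$. Suppose that
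\begin{equation}\label{eq:xi}
\frac{L\xi_0}{\delta}>\bigl(1+\mu\tau(N)\bigr)\frac{b^2}{a}+L\tau(N)\,a .
\end{equation}
Then there are a problem~\eqref{eq:problem} in $\R^2$ with quadratic $f$ and margin $\delta$, and a starting point with $\norm{x^0-x^*}^2=\xi_0^2+\delta^2b^2/L^2$, for which iterations $1,\dots,N$ are all misses. If $\alpha=1/L$, we can have $\norm{x^0-x^*}=\xi_0$ instead. The function $g$ can be either the indicator of the non-negative orthant or a multiple of the $\ell_1$-norm.
\end{lemma}

\begin{proof}
The vectors $u=(a,b)$ and $v=(b,-a)$ are orthonormal, and $(1,0)=au+bv$. Let $x^*=(0,\Lambda)$ with $\Lambda>0$, let $g$ be the indicator of the orthant, and let
\[
f(x)=\frac\mu2\ip{u}{x-x^*}^2+\frac L2\ip{v}{x-x^*}^2+\delta x_1 .
\]
Then $x^*$ is a solution with $\Z=\{1\}$ and margin $\delta$. Gradient steps without projection from $x^0=x^*+\xi_0u-(\delta b/L)v$ produce
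\[
x^k=x^*+\xi_ku-\frac{\delta b}{L}v,\qquad\xi_{k+1}=(1-\alpha\mu)\xi_k-\alpha\delta a .
\]
Solving the recursion gives $\xi_0=(1+\mu\tau(N))\xi_N+\delta a\tau(N)$. By~\eqref{eq:xi} we have $\xi_N>\delta b^2/(La)\ge0$, and running the recursion backwards gives $\xi_k\ge\xi_N$ for $k\le N$. Hence $x_1^k=a\xi_k-\delta b^2/L>0$ for $k\le N$. For large $\Lambda$ the second coordinates are positive too. So these points are the PG iterates, and $1,\dots,N$ are misses.

If $\alpha=1/L$, the starting point $x^*+\xi_0u$ leads to the same $x^1$. For the $\ell_1$ version, take $g=\delta\norm{\cdot}_1$ and subtract $\delta(x_1+x_2)$ from $f$. This changes neither $x^*$, nor the margin, nor $x^1,\dots,x^N$.
\end{proof}

This example matches Lemma~\ref{lem:key} exactly.

\begin{theorem}\label{thm:count}
For all $0\le\mu<L$ and $R,\delta>0$, the largest possible number of misses of PG with step-size $1/L$ is
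\[
M=\min\{m\ge0:\ \theta_m\ge q\rho\}.
\]
It is attained by a problem in $\R^2$ with quadratic $f$ whose misses are the iterations $1,\dots,M$. If $\mu=0$ and $\rho>1$, then $M=\lceil\rho^2/4\rceil$. If $3\le\kappa<\infty$ and $\rho\ge4$, then $M$ is given by~\eqref{eq:closed}.
\end{theorem}

\begin{proof}
We show that a run with at least $j\ge1$ misses exists if and only if $\theta_{j-1}<q\rho$.

Suppose that the $j$th miss of a run is iteration $m+1$, so $m\ge j-1$. After normalizing, we have $\norm{s^k}\ge\delta$ for $k=m+1$ and for $j-1$ indices $k\le m$. The weights $r^{k-1}$ of these $j-1$ indices sum to at least $T_{j-1}$. By~\eqref{eq:key} and the monotonicity of~\eqref{eq:thetaT},
\[
q^2\rho^2>(\theta_m^2-T_m)+T_{j-1}\ge\theta_{j-1}^2 .
\]

Conversely, suppose that $\theta_{j-1}<q\rho$. For $\alpha=1/L$ and $N=j$ we have $1+\mu\tau(N)=r^j$ and $L\tau(N)=rT_j$. The right side of~\eqref{eq:xi} is then $r(r^{j-1}/a+aT_{j-1})$, whose minimum over $0<a\le1$ is $r\theta_{j-1}<\rho$. So Lemma~\ref{lem:example} applies with $\xi_0=R$.

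If $\mu=0$, then $\theta_0=1$ and $\theta_m=2\sqrt m$ for $m\ge1$, which gives the first formula. If $3\le\kappa<\infty$ and $\rho\ge4$, then $r\theta_1=r(1+r)\le15/4<\rho$. For $m\ge2$ we have $T_m/r^m\ge q+q^2>1$, so $\theta_m^2=4r^mT_m$. Hence $M$ is the least $m$ with $4r^mT_m\ge q^2\rho^2$. Multiplying by $r-1=r/\kappa$ turns this into $4r^m(r^m-1)\ge q\rho^2/\kappa$, and solving the quadratic gives~\eqref{eq:closed}.
\end{proof}

Theorem~\ref{thm:count} also gives the exact worst-case wait for the first iterate that is not a miss. However, the method may leave the active-set after reaching it, and before a late miss the subgradients need not have norm $\delta$. The difference terms in~\eqref{eq:key} handle this, since they prevent $s^k$ from growing quickly. We express this as a discrete inequality of Hardy type.

\begin{lemma}\label{lem:hardy}
For $m\ge1$ and any vectors $s^1,\dots,s^{m+1}$,
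\[
\sum_{k=1}^m\Bigl(r^{k-1}\norm{s^k}^2+c_k\norm{s^k-s^{k+1}}^2\Bigr)
\ge\max\Bigl\{T_m-m,\ \tfrac35(T_m-1)\Bigr\}\norm{s^{m+1}}^2 .
\]
\end{lemma}

\begin{proof}
Let $P_0=0$, $a_k=P_{k-1}+r^{k-1}$ and $P_k=a_kc_k/(a_k+c_k)$. By~\eqref{eq:parallel} and induction, the sum is at least $P_m\norm{s^{m+1}}^2$. Induction also gives $P_k\le a_k\le T_k$, so
\[
a_k-P_k=\frac{a_k^2}{a_k+c_k}\le\frac{T_k^2}{T_k+c_k}=1 .
\]
Summing over $k$ gives $P_m\ge T_m-m$.

The bound $P_k\ge\frac35(T_k-1)$ holds for $k=1$. Suppose that it holds for $k-1\ge1$, and put $t=T_k-1>0$. Then $a_k\ge\frac35t+\frac25r^{k-1}\ge(3t+2)/5$, and
\[
\frac1{P_k}=\frac1{a_k}+\frac1{c_k}\le\frac5{3t+2}+\frac1{t(t+1)}\le\frac5{3t}.
\]
The last step is equivalent to $9t+6\le10t+10$.
\end{proof}

\begin{theorem}\label{thm:last}
The active-set complexity $K$ of PG with step-size $1/L$ satisfies the following, with $M$ as in Theorem~\ref{thm:count}.
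\begin{enumerate}
\item[(a)] $M\le K\le\frac{10}{9}M+2$.
\item[(b)] $K<M+1+\frac13(M+1)q^{2M}$. In particular, $K\le M+1$ if $\mu>0$ and $M\ge\kappa\log\kappa$.
\item[(c)] For each $\kappa<\infty$, we have $K=M$ for all $\rho\in(0,\infty)$ outside a set of Lebesgue measure at most $\kappa^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We only need to consider the case $K>M$. Then some run has a miss, so $m:=K-1\ge M\ge1$. Apply Lemmas~\ref{lem:key} and~\ref{lem:hardy} to a run in which $m+1$ is a miss. Together with Theorem~\ref{thm:count}, they give
\begin{equation}\label{eq:squeeze}
\theta_m^2-\Delta<q^2\rho^2\le\theta_M^2\le\theta_m^2,
\qquad\Delta=\min\bigl\{m,\ \tfrac25T_m+\tfrac35\bigr\}.
\end{equation}
The quantity $r^j-T_j=1+(r-2)T_j$ is non-decreasing in $j$ if $r\ge2$, and is at most $1$ otherwise. In both cases, \eqref{eq:theta} and~\eqref{eq:squeeze} imply
\begin{equation}\label{eq:gap}
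4r^mT_m-4r^MT_M<\Delta+1 .
\end{equation}

(a) From~\eqref{eq:gap} we get $\frac{18}{5}r^mT_m<4r^MT_M+\frac85$. The sequence $r^jT_j/j$ is non-decreasing and at least $1$. Dividing by $r^MT_M/M$ therefore gives $\frac{18}{5}m<4M+\frac85$, that is, $K<\frac{10}{9}M+\frac{13}{9}$.

(b) The left side of~\eqref{eq:gap} is at least $4r^{2M}(m-M)$, and the right side is at most $(m-M)+(M+1)$. Hence $3r^{2M}(m-M)<M+1$, which is the first claim. If $M\ge\kappa\log\kappa$, then $q^M\le1/\kappa$. Also $(M+1)q^M\le\sum_{j\ge0}q^j=\kappa$. So $(M+1)q^{2M}\le1$ and $K\le M+1$.

(c) By~\eqref{eq:squeeze} and $\theta_m\ge r^m$,
\[
0\le r\theta_m-\rho<\frac{r^2m}{r\theta_m}\le mq^{m-1}.
\]
So every $\rho$ with $K>M$ lies in a fixed union of intervals of total length $\sum_{m\ge1}mq^{m-1}=\kappa^2$.
\end{proof}

The following weaker bound is the easiest to compare with~\eqref{eq:old}.

\begin{corollary}\label{cor:simple}
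Under Assumption~\ref{ass} with $\mu>0$, PG with step-size $1/L$ has $x_i^k=x_i^*$ for all $i\in\Z$ and all
\[
k\ge1+\kappa\log\Bigl(1+\frac{\sqrt{\mu L}\,R}{2\delta}\Bigr).
\]
\end{corollary}

\begin{proof}
If $m+1$ is a miss, then $(4r^m-1)T_m<q^2\rho^2$ by~\eqref{eq:theta} and~\eqref{eq:key}. Multiplying by $r-1=r/\kappa$ gives $4(r^m-1)^2<\rho^2/\kappa$. Solve for $m$ and use $\log r\ge1/\kappa$.
\end{proof}

As $\delta\to0$, this saves about $\kappa\log(4\sqrt\kappa)$ iterations over~\eqref{eq:old}. The relative gain is largest for ill-conditioned problems. For $\kappa=10^4$ and $\rho=100$, the bound~\eqref{eq:old} is about $53{,}000$, while our theorems give $1883\le K\le2094$. The analysis never loses to~\eqref{eq:old}, because~\eqref{eq:thetaT} and~\eqref{eq:key} show that a miss at iteration $k$ requires $r^k<\rho$, and hence $k<\kappa\log\rho$.

The dependence on the smallest margin cannot be avoided. In particular, $\delta^2$ cannot in general be replaced by the sum of the squared margins of the active coordinates, which is the quantity in~\cite[Proposition~3.6(ii)]{liang}. Indeed, we can append to Lemma~\ref{lem:example} an uncoupled coordinate that starts at its optimal value and has an arbitrarily large margin. We also note that separability was used only in Lemma~\ref{lem:basic}(a). The upper bounds therefore extend to group $\ell_1$-regularization with disjoint groups, with $\delta=\lambda-\max_G\norm{\nabla_Gf(x^*)}$ and the maximum taken over the groups that vanish at $x^*$.

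One might guess from Theorem~\ref{thm:last} that $K=M$ always. This is false, and the factor $\frac{10}{9}$ cannot be replaced by $1$.

\begin{proposition}\label{prop:separation}
There is a constant $c>0$ such that, for $\mu=0$ and all sufficiently large $\rho$, we have $K\ge(1+c)\rho^2/4$.
\end{proposition}

The proof, in the Appendix, constructs a run that stays on the active-set for more than $M$ iterations and then leaves it. For $\mu=0$ we conclude that
\[
\frac14=\lim_{\rho\to\infty}\frac{M}{\rho^2}<\liminf_{\rho\to\infty}\frac{K}{\rho^2}\le\limsup_{\rho\to\infty}\frac{K}{\rho^2}\le\frac5{18}.
\]
We have not determined the exact constant for $K$ in this case.

\section{General step-size}\label{sec:general}

For $\mu>0$ and $0<\alpha<2/L$, the bound of~\cite[Corollary~2]{nsh} on the active-set complexity is
\begin{equation}\label{eq:oldgeneral}
\frac{\log(3R/(\alpha\delta))}{-\log Q(\alpha)},\qquad Q(\alpha)=\max\{|1-\alpha L|,|1-\alpha\mu|\}.
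\end{equation}
We now sharpen it for $\alpha<2/(L+\mu)$, where $Q(\alpha)=1-\alpha\mu$. With $\tau$ as in~\eqref{eq:tau}, let $N_3$ and $N_4$ be the positive real numbers defined by
\[
L\tau(N_j)\bigl(j+4\mu\tau(N_j)\bigr)=\rho^2,\qquad j=3,4 .
\]
For $\mu=0$ we have $N_j=\rho^2/(j\alpha L)$, and for $\mu>0$
\[
N_4=\frac{\log\bigl(\frac12+\frac12\sqrt{1+\rho^2/\kappa}\,\bigr)}{-\log(1-\alpha\mu)},\qquad
N_3=\frac{\log\bigl(\frac58+\frac18\sqrt{9+16\rho^2/\kappa}\,\bigr)}{-\log(1-\alpha\mu)} .
\]
Since $\tau$ is convex and $\tau(0)=0$, we always have $N_3\le\frac43N_4$. If $\mu>0$, then $N_3-N_4\to0$ as $\delta\to0$.

\begin{theorem}\label{thm:general}
Let $0\le\mu<L$ and $0<\alpha<2/(L+\mu)$, and put
\[
\beta=\frac{(\alpha L-1)_+}{2-\alpha(L+\mu)},\qquad
k_0=\left\lceil\frac{\beta(\beta+4)}{2(2-\alpha L)}\right\rceil,\qquad
k_1=\left\lceil\frac{3}{\alpha L}\right\rceil .
\]
Then
\[
\lfloor N_4\rfloor\le M_\alpha\le K_\alpha\le N_3+k_0+k_1 .
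\]
\end{theorem}

The proof is in the Appendix. The terms $k_0$ and $k_1$ do not depend on $R$ or $\delta$, and $k_0=0$ for $\alpha\le1/L$. Up to these terms, the correct argument of the logarithm in~\eqref{eq:oldgeneral} for small $\delta$ is therefore $\sqrt{\mu L}\,R/(2\delta)$, whatever the step-size in this range. For $\alpha=(2-\varepsilon)/(L+\mu)$ with $0<\varepsilon\le1$, we have $k_0+k_1=O(\varepsilon^{-3})$ uniformly in $\kappa$. So the smaller logarithm can be combined with almost all of the speed-up from long steps.

For $2/(L+\mu)\le\alpha<2/L$ we obtain less. The gradient step is $Q(\alpha)$-Lipschitz (see the proof of~\cite[Theorem~2]{nsh}), so by Lemma~\ref{lem:basic}(a) a miss at iteration $k$ requires $\alpha\delta<Q(\alpha)^kR$. This removes the factor $3$ from~\eqref{eq:oldgeneral}, but we do not claim that the result is sharp.

\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
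\emph{Lower bound.} Suppose that $N=\lfloor N_4\rfloor\ge1$. Put $E=1+\mu\tau(N)$ and $S=L\tau(N)$, so that $4SE\le\rho^2$. By Lemma~\ref{lem:example}, it is enough to find $a\in(0,1]$ with
\[
\Gamma:=\bigl(E/a+(S-E)a\bigr)^2+1-a^2<4SE .
\]
If $S\le2E$, then $a=1$ gives $\Gamma=S^2<4SE$. Otherwise $a^2=E/(S-E)$ gives $\Gamma\le4SE-4E^2+1<4SE$.

\smallskip
\emph{One step.} For the upper bound we normalize the problem, so that $\alpha=1$ and $L+\mu<2$. In this proof, put $q=1-\mu>0$, $r=1/q$, $\ell=L-\mu$ and $h=f-\frac\mu2\norm{\cdot}^2$. Then~\eqref{eq:coco} holds for $h$, and $\psi=\frac q2\norm{\cdot}^2-h$. Let $e=\nabla h(x^k)-\nabla h(x^{k+1})$, so that $w^{k+1}=qd^k-e$. By~\eqref{eq:coco},
\[
\eta_k:=q^2\norm{d^k}^2-\norm{w^{k+1}}^2=2q\ip{e}{d^k}-\norm e^2\ge\frac{2-L-\mu}{\ell}\norm e^2\ge0 .
\]
Since $D_h(x^{k+1},x^k)=\ip{e}{d^k}-D_h(x^k,x^{k+1})$, inequality~\eqref{eq:coco} also gives
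\begin{align*}
2D_\psi(x^{k+1},x^k)&\ge q\norm{d^k}^2-2\ip{e}{d^k}+\frac{\norm e^2}{\ell}\\
&=r\norm{w^{k+1}}^2+\frac{r(1-L)}{\ell}\norm e^2
\ \ge\ r\bigl(\norm{w^{k+1}}^2-\beta\eta_k\bigr).
\end{align*}
As $2D_\psi(y,x^k)\le q\norm{y-x^k}^2$, Lemma~\ref{lem:basic}(c) yields
\begin{equation}\label{eq:onestep}
2F(y)+q\norm{y-x^k}^2\ge2F(x^{k+1})+\norm{y-x^{k+1}}^2+r\bigl(\norm{w^{k+1}}^2-\beta\eta_k\bigr).
\end{equation}

\smallskip
\emph{A potential.} For $k\ge k_0$ let $t_k=\tau(k-k_0)$ and $E_k=1+\mu t_k=r^{k-k_0}$. Then $t_{k+1}=t_k+E_{k+1}=r(t_k+1)$. With $C=\beta+\beta^2/4$, define
\[
U_k=E_k\norm{x^k}^2+2t_kF(x^k)+(t_k^2+CE_k^2)\norm{w^k}^2 .
\]
Terms with coefficient zero are omitted. If $k_0=0$ then $C=0$, so neither $F(x^0)$ nor $w^0$ is needed. Add $E_{k+1}$ times~\eqref{eq:onestep} at $y=0$ to $t_k$ times~\eqref{eq:onestep} at $y=x^k$. Using $\norm{w^k}^2\ge\norm{d^k}^2=r^2(\norm{w^{k+1}}^2+\eta_k)$, we get
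\begin{align*}
U_k&\ge E_{k+1}\norm{x^{k+1}}^2+2t_{k+1}F(x^{k+1})
+r^2(t_k^2+t_k+CE_k^2)\bigl(\norm{w^{k+1}}^2+\eta_k\bigr)\\
&\qquad+r^2(t_k+1)\bigl(\norm{w^{k+1}}^2-\beta\eta_k\bigr)\\
&=U_{k+1}+r^2\bigl[t_k^2+t_k+CE_k^2-\beta(t_k+1)\bigr]\eta_k .
\end{align*}
The bracket is at least $(t_k-\beta/2)^2$, so $U_k$ is non-increasing.

To bound its first value, apply~\eqref{eq:coco} to $f$, and then Lemma~\ref{lem:basic}(a) and~\eqref{eq:parallel}:
\[
\norm{x^k}^2-\norm{x^{k+1}}^2\ge\Bigl(\frac2L-1\Bigr)\norm{\nabla f(x^k)}^2+\norm{s^{k+1}}^2\ge\Bigl(1-\frac L2\Bigr)\norm{d^k}^2 .
\]
We have $\norm{d^k}\ge\norm{w^{k+1}}\ge\norm{d^{k+1}}$ and $k_0(1-L/2)\ge C$. Summing over $k<k_0$ therefore gives $U_{k_0}=\norm{x^{k_0}}^2+C\norm{w^{k_0}}^2\le R^2$.

\smallskip
\emph{Bounding the subgradient.} Fix $k>k_0$ and drop the index $k$. Let $u=\nabla h(x)$, so that $w=\mu x+u+s$. By Lemma~\ref{lem:basic}(a) and~\eqref{eq:coco},
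\[
\ip sx\ge0,\qquad\ip ux\ge\norm u^2/\ell,\qquad2F(x)\ge\mu\norm x^2+\norm u^2/\ell .
\]
Substituting these into $R^2\ge E\norm x^2+2tF(x)+t^2\norm w^2$ gives
\[
R^2\ge E^2\norm x^2+t^2\norm{u+s}^2+(2\mu t^2+t)\norm u^2/\ell .
\]
Put $A=t(3+4\mu t)/\ell$, $B=\sqrt{t^2+A}$ and $p=Bu+(t^2/B)s$. Then
\[
E^2\norm x^2+\norm p^2\ge2E\ip xp\ge2Et\norm u^2/\ell .
\]
Since $2Et+2\mu t^2+t=\ell A$, it follows that
\[
R^2\ge t^2\norm{u+s}^2+A\norm u^2-\norm p^2=\frac{At^2}{t^2+A}\norm s^2
=\frac{t^2(3+4\mu t)}{(L+3\mu)t+3}\norm s^2 .
\]

Now suppose that $k>k_0+k_1$ is a miss, and let $t'=\tau(k-k_0-k_1)\le t$. We have $t=t'+\tau(k_1)(1+\mu t')$ and $\tau(k_1)\ge k_1\ge3/L$, so $Lt\ge(L+3\mu)t'+3$. Hence $Lt^2\ge t'\bigl((L+3\mu)t+3\bigr)$. With $\norm s\ge\delta$, the last display gives $\rho^2\ge Lt'(3+4\mu t')$. This says that $k-k_0-k_1\le N_3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:separation}]
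We take $L=1$ and use the interpolation theorem of Taylor, Hendrickx and Glineur~\cite[Theorem~4]{thg17}. It states that, given finitely many triples $(x^k,G^k,f_k)$, there is a convex $f$ with $1$-Lipschitz gradient, $f(x^k)=f_k$ and $\nabla f(x^k)=G^k$ if and only if
\begin{equation}\label{eq:interp}
f_j-f_k-\ip{G^k}{x^j-x^k}\ge\tfrac12\norm{G^j-G^k}^2\qquad\text{for all }j,k .
\end{equation}
We obtain the triples by sampling a slightly bent curve.

\smallskip
\emph{The curve.} For small $\varepsilon>0$ and $t\in[0,1]$, let
\[
v(t)=\bigl(1-\varepsilon^2(t+t^4),\ \sqrt2\,\varepsilon t^2\bigr),\qquad y(t)=2v(1)-\int_0^tv(u)\,du .
\]
Expanding the product gives, uniformly in $t,u\in[0,1]$,
\begin{equation}\label{eq:expand}
\ip{v(t)-v(u)}{v(u)}=\varepsilon^2\bigl[u-t-(u^2-t^2)^2\bigr]+O(\varepsilon^4|u-t|).
\end{equation}
The integral $\int_t^{t'}(u^2-t^2)^2du$ is non-positive if $t'\le t$. If $t'=t+\gamma\le1$ with $\gamma>0$, it is at most $(2-\gamma)^2\gamma^3/3\le\frac{32}{81}\gamma^2$. Since $\frac12-\frac{32}{81}>\frac1{10}$, for small $\varepsilon$ we have
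\begin{equation}\label{eq:I}
I(t,t'):=\int_t^{t'}\ip{v(t)-v(u)}{v(u)}\,du\ge\frac{\varepsilon^2}{10}(t'-t)^2\qquad\text{for all }t,t'\in[0,1].
\end{equation}
Taking $u=1$ in~\eqref{eq:expand} and integrating over $t$ gives
\[
\Pi:=\ip{v(1)}{y(1)}=\norm{v(1)}^2+\Bigl(\frac8{15}-\frac12\Bigr)\varepsilon^2+O(\varepsilon^4).
\]
So for small $\varepsilon$ we can choose $\bar\sigma>0$ with $\norm{v(1)}^2<\bar\sigma^2<\Pi$. Define
\[
\sigma(t)=\bar\sigma-\frac\varepsilon4(1-t),\qquad
\phi(t)=\frac\Pi2+\int_t^1\norm{v(u)}^2du,\qquad
\chi(t)=\ip{v(t)}{y(t)}-\phi(t).
\]
We have $\phi(1)=\chi(1)=\Pi/2$, $\phi'<0$ and $\chi'=\ip{v'}{y}=O(\varepsilon^2)$. For small $\varepsilon$ we also have $\sigma\ge1/2$, so $(\sigma^2/2)'\ge\varepsilon/8$. Thus $\phi-\sigma^2/2$ and $\chi-\sigma^2/2$ are decreasing, and
\begin{equation}\label{eq:origin}
\min\{\phi(t),\chi(t)\}-\tfrac12\sigma(t)^2\ge\tfrac12(\Pi-\bar\sigma^2)>0\qquad\text{for all }t\in[0,1].
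\end{equation}
From now on $\varepsilon$ is fixed.

\smallskip
\emph{The triples.} For a large integer $N$ and $0\le k\le N$, let $t_k=k/N$ and $v_k=v(t_k)/\sqrt N$. Define points and gradients in $\R\times\R^2$, and function values, by
\[
x^k=\Bigl(0,\ 2\sqrt N\,v(1)-\sum_{i<k}v_i\Bigr),\qquad
G^k=(-\sigma(t_k),v_k),\qquad
f_k=\frac\Pi2+\sum_{i=k}^{N-1}\tfrac12\ip{v_i+v_{i+1}}{v_i}.
\]
Add the triple $(0,0,0)$ to this list.

For $0\le k<j\le N$, the left side of~\eqref{eq:interp} is $\sum_{i=k}^{j-1}\ip{v_k-\frac12(v_i+v_{i+1})}{v_i}$. For $j<k$ it is minus the same sum taken over $j\le i<k$. The $i$th term differs from $\int_{t_i}^{t_{i+1}}\ip{v(t_k)-v(u)}{v(u)}\,du$ by $O(|t_j-t_k|/N^2)$. Indeed, replacing the second factor $v(u)$ by $v(t_i)$ causes an error of this order, and the trapezoid rule then adds $O(N^{-3})$. There are $N|t_j-t_k|$ terms, so the left side of~\eqref{eq:interp} is
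\[
I(t_k,t_j)+O\bigl((t_j-t_k)^2/N\bigr).
\]
The right side is $(\varepsilon^2/32+O(1/N))(t_j-t_k)^2$. By~\eqref{eq:I}, all these inequalities hold for large $N$.

The inequalities involving $(0,0,0)$ require $f_k$ and $\ip{G^k}{x^k}-f_k$ to be at least $\frac12\norm{G^k}^2$. Up to $O(1/N)$, these three quantities are $\phi(t_k)$, $\chi(t_k)$ and $\frac12\sigma(t_k)^2$. By~\eqref{eq:origin}, they also hold for large $N$. So an interpolating $f$ exists.

\smallskip
\emph{The run.} Let $\delta=\sigma(t_{N-1})$ and $g(x)=\delta|x_1|$. Then $x^*=0$ is a solution with $\Z=\{1\}$ and margin $\delta$. The first coordinate of $x^k-G^k$ is $\sigma(t_k)$, which lies in $(0,\delta]$ for $k<N$ and exceeds $\delta$ for $k=N$. Hence PG started at $x^0$ visits $x^1,\dots,x^N$, and iteration $N+1$ is a miss.

Fix $c>0$ with $1+c<\bar\sigma^2/\norm{v(1)}^2$. For large $N$,
\[
\frac{\norm{x^0}^2}{\delta^2}=\frac{4N\norm{v(1)}^2}{\sigma(t_{N-1})^2}\le\frac{4N}{1+c}.
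\]
Given a large $\rho$, take $N=\lfloor(1+c)\rho^2/4\rfloor$. Then Assumption~\ref{ass} holds with $R=\rho\delta$, and $K\ge N+1>(1+c)\rho^2/4$.
\end{proof}

\end{document}
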